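\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\GA}{\mathsf{GA}}
\newcommand{\GDN}{\mathsf{GDN}}
\newcommand{\YES}{\mathsf{YES}}
\newcommand{\NO}{\mathsf{NO}}
\newcommand{\BLANK}{\mathsf{BLANK}}
\newcommand{\AC}{\mathrm{AC}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\NC}{\mathrm{NC}}
\newcommand{\LS}{\mathrm{L}}
\newcommand{\PT}{\mathrm{P}}
\newcommand{\BQL}{\mathrm{BQL}}
\newcommand{\TISP}{\mathrm{TISP}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\nrm}{\operatorname{nrm}}
\newcommand{\RMS}{\operatorname{RMS}}
\newcommand{\rd}[1]{\lfloor #1\rceil}

\title{The Exact Power of Blank Scratchpads in\\ Hybrid DeltaNet-Attention Decoders}
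\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hybrid decoders such as Qwen3-Next interleave Gated Attention with Gated DeltaNet, and are known to beat pure attention on particular tasks. How far does this advantage go? We answer exactly for decoders whose scratchpad is polynomially long but contains only blank tokens. At constant precision, hybrids of width $O(d)$ decide exactly the languages decidable in polynomial time and space $O(d)$. This gives $\LS$ at logarithmic width and $\PT$ at polynomial width, so a hybrid can match any polynomial chain of thought without writing anything. This power comes from rounding, and the same mechanism works in floating point. If we exclude it by requiring numerical stability, hybrids of polynomial width decide exactly $\BQL$, quantum logarithmic space, while pure attention decides exactly $\TC^0$. No linear recurrence with polynomially bounded transition products does better. Both constructions use one attention head and one positive-gate DeltaNet head.
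\end{abstract}

\section{Introduction}

A transformer of fixed depth can carry out a long serial computation by writing it down. With a polynomial chain of thought it decides every language in $\PT$~\cite{mscot,li}. If the extra tokens are all blank, it stays in $\TC^0$~\cite{mspad,london,svete}. This gap explains why scratchpads help. It also underlies the hope that one can monitor a model's reasoning by reading its scratchpad~\cite{opaque}.

Recent language models replace most attention layers by Gated DeltaNet~\cite{gdn}, a linear recurrence. Steifer~\cite{steifer} asked whether such hybrids are more expressive, and under which assumptions. He gave a task that a constant-precision hybrid solves immediately and that costs pure attention a polynomial scratchpad. Merrill et al.~\cite{olmo} showed that hybrids with negative eigenvalues and blank padding decide all of $\NC^1$. These results exhibit an advantage but do not determine its extent. One might expect it to be small, since linear recurrences of fixed dimension in exact arithmetic lie only slightly above $\NC^1$~\cite{lrnn}.

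We determine the class exactly, under two conventions for arithmetic. The table shows what can be decided with a blank scratchpad of polynomial length.

\begin{center}
\begin{tabular}{llll}
\toprule
Arithmetic & Width & Pure Gated Attention & Hybrid\\
\midrule
constant precision & $O(\log N)$ & within $\AC^0$~\cite{steifer} & exactly $\LS$\\
constant precision & polynomial & within $\LS$ & exactly $\PT$\\
numerically stable & polynomial & exactly $\TC^0$ & exactly $\BQL$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Contribution.}
\begin{enumerate}
\item In the constant-precision model of~\cite{steifer}, we show that the width of a hybrid is equivalent to the work space of a polynomial-time Turing machine. Consequently, a written scratchpad of $T$ tokens can be replaced by $O(T)$ state coordinates and a blank one.
\item We show that this mechanism also works in floating point. Single precision suffices to run any Boolean program at a constant number of tokens per gate. At logarithmic precision, a head of constant dimension runs any logspace computation.
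\item We show that numerically stable hybrids capture exactly quantum logspace. The Qwen-style head, whose transitions have no negative eigenvalues, already reaches this class. The upper bound holds for every linear recurrence with polynomially bounded transition products.
\item It follows that stable hybrids with blank scratchpads are more expressive than their pure attention counterparts \emph{if and only if} $\TC^0\ne\BQL$.
\end{enumerate}

\paragraph{Precision convention.}
In a \emph{rounded} decoder all stored numbers belong to a fixed finite format, and the state is rounded after every token. In a \emph{stable} decoder arithmetic is exact and every output token wins by a margin, so that sufficiently fine rounding cannot affect the output. Section~\ref{sec:prec} gives the definitions.

\paragraph{Scope.}
We study logspace-uniform families whose weights and positional embeddings depend on the input length. Our constructions remove the content of a scratchpad but may increase its length. The results on rounding concern the token-by-token recurrence; chunked kernels round differently. We make no claim about which weights training finds.

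\section{Related work}

\subsection{Hybrid attention--recurrent decoders}

Our starting point is Steifer~\cite{steifer}. We use his architecture, his constant-precision format and his hard-selection gadget. His parity cell already relies on rounding in a positive-gate head, and Section~\ref{sec:rounded} turns this effect into a general-purpose memory. The closest result about a whole complexity class is the $\NC^1$ containment for padded hybrids in Olmo Hybrid~\cite{olmo}, which concerns fixed width and uses negative eigenvalues. Ye et al.~\cite{ye} prove lower bounds for narrow hybrids that generate no extra tokens.

\subsection{Transformer expressivity}

Filler tokens were studied by Pfau et al.~\cite{pfau}. Padded transformers capture $\AC^0$ or $\TC^0$, depending on precision~\cite{mspad,london,svete}. Our theorems are the hybrid counterparts of these characterizations. We take from Li et al.~\cite{li} the idea of listing the gates of a circuit in the positional embedding. In their construction the value of every gate is written to the scratchpad.

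\subsection{Recurrent neural-network expressivity}

Merrill et al.~\cite{lrnn} place linear recurrences of fixed dimension over the rationals in $\mathrm{PNC}^1$. They also show that nonlinear recurrences solve $\LS$-complete problems at logarithmic precision and $\PT$-complete problems at polynomial precision. Our results put rounded DeltaNet on the nonlinear side of this divide.

Grazzi et al.~\cite{grazzi} and Siems et al.~\cite{siems} strengthen DeltaNet with negative eigenvalues and with several updates per token. Petty et al.~\cite{petty} study state tracking with nonnegative eigenvalues, including periodic behavior caused by rounding. It is known that finite precision can make affine maps nonlinear. Nowak et al.~\cite{nowak} obtain ReLU recurrences from clamping, and Park et al.~\cite{park} prove universality of floating-point networks with identity activation. In our setting the affine maps cannot be chosen freely: each is a symmetric contraction that reads and writes along the same unit vector.

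The link between well-conditioned linear algebra and quantum logspace is due to Ta-Shma~\cite{tashma}, Fefferman and Lin~\cite{fl}, Girish et al.~\cite{grz}, and Fefferman and Remscrim~\cite{fr}. We know of no earlier use of it to characterize a neural architecture. Our proof also borrows the dragging of a vector by slowly turning projections, familiar from the quantum Zeno effect~\cite{av}, the reversible simulation of Lange et al.~\cite{lmt}, and the random shifts of Saks and Zhou~\cite{sz}.

\section{Preliminaries}

\subsection{Decoders}

Prompts are strings $x\in\{0,1\}^N$. The vocabulary is finite and also contains $\BLANK$, $\YES$ and $\NO$. An embedding maps each token, together with its position $t$, to a vector $h_t$. Each layer adds to $h_t$ an affine image of its concatenated head outputs, and then adds the output of a position-wise MLP with one hidden ReLU layer.

Norms are Euclidean for vectors and spectral for matrices. Let $\sigma$ be the logistic function. For $y\in\mathbb R^m$ and a parameter $\varepsilon>0$, put
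\[
\nrm(y)=\frac{y}{\max(\|y\|,\varepsilon)},\qquad \RMS(y)=\sqrt m\,\nrm(y).
\]
Below, $m$ is the head dimension and $Q,K,V,G,W_\alpha,W_\beta$ are affine maps.

\paragraph{Gated Attention.}
A $\GA$ head computes $q_t=\RMS(Qh_t)$, $k_t=\RMS(Kh_t)$ and $v_t=Vh_t$. Let $u_t$ be the average of $v_1,\dots,v_t$ with weights proportional to $\exp(\langle q_t,k_j\rangle/\sqrt m)$. The output is $\sigma(Gh_t)\odot u_t$.

\paragraph{Gated DeltaNet.}
A $\GDN$ head computes $q_t=\nrm(Qh_t)$, $k_t=\nrm(Kh_t)$, $v_t=Vh_t$ and scalars $\alpha_t=\sigma(W_\alpha h_t)$, $\beta_t=\sigma(W_\beta h_t)$. Starting from a fixed $S_0$, it updates
\begin{equation}\label{eq:gdn}
S_t=\alpha_tS_{t-1}(I-\beta_tk_tk_t^\top)+\beta_tv_tk_t^\top .
\end{equation}
The output is $\sigma(Gh_t)\odot\RMS(S_tq_t)$. The rows of $S_t$ evolve independently. In our constructions $S_0=0$ and only the first coordinate of $v_t$ is nonzero. Hence only the first row is active, and we treat $v_t$ as a scalar.

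\paragraph{Hybrid and pure decoders.}
Each layer has heads of one type. A hybrid may use both types of layers. The \emph{width} is the maximum of the model dimension, the total head dimension of a layer, and the MLP dimension. We do not require these to be equal; in our constructions this can be arranged by adding idle heads and coordinates.

\paragraph{Families and scratchpads.}
An affine map of the last hidden vector gives logits, and decoding is greedy. A \emph{family} has one decoder for each $N$, with a fixed number of layers, polynomial width, and context length $M=N^{O(1)}$. Its weights, embedding table and $\varepsilon$ are binary fixed-point numbers of $O(\log N)$ bits, printed by a logspace machine on input $1^N$.

\begin{definition}
A family decides a language with a \emph{blank scratchpad} if, on every prompt, it emits some number of $\BLANK$ tokens and then the correct answer, within its context length.
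\end{definition}

In our constructions the number of blanks depends only on $N$. The generated text therefore reveals nothing about the prompt beyond its length and the answer.

\subsection{Precision}\label{sec:prec}

\paragraph{Rounded decoders.}
We follow~\cite{steifer}. Fix $s\ge2$, let $\delta=2^{-s}$, and let $\mathbb F_s$ consist of the multiples of $\delta$ of absolute value at most $B_s=2^s-\delta$. The map $[\cdot]$ rounds to the nearest element of $\mathbb F_s$, with ties toward zero. Weights lie in $\mathbb F_s$, and $\varepsilon=\delta$. Every scalar operation is rounded, and sums run from left to right. There are three exceptions: normalizations, attention scores, and the division of rounded exponentials by their sum are computed exactly and rounded once. A row $z$ of the state, with its value coordinate $v$, is updated by
\begin{equation}\label{eq:round}
z_j\leftarrow\Bigl[\bigl[\alpha\,[z_j-[[\beta\langle z,k\rangle_s]k_j]]\bigr]+[[\beta v]k_j]\Bigr],
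\end{equation}
where $\langle\cdot,\cdot\rangle_s$ is the inner product with all operations rounded.

Since $e^{-B_s}<\delta/2$, we have $[\sigma(-B_s)]=0$ and $[\sigma(B_s)]=1$. Since $\sigma$ is $1/4$-Lipschitz, a rounded gate can take every value in $\mathbb F_s\cap[0,1]$.

\paragraph{Stable decoders.}
A family is \emph{stable} if it is evaluated over the reals and, at every decoding step, the largest logit exceeds all others by at least $1$. Any margin $N^{-O(1)}$ gives the same notion, because the last affine map can be rescaled.

\subsection{Complexity classes}

We write $\TISP(\poly,d)$ for the languages decided by one Turing machine in polynomial time and space $O(d(N))$. A \emph{resource bound} is a logspace-computable function $d$ with $\log N\le d(N)\le N^{O(1)}$. Circuit classes are logspace-uniform.

A quantum logspace machine is a classical machine, running in polynomial time and logarithmic space, that applies gates and measurements to $O(\log N)$ qubits. Only its classical part reads the input. The class $\BQL$ consists of the languages that such machines decide with error at most $1/3$. It is known that $\LS\subseteq\mathrm{BPL}\subseteq\BQL\subseteq\mathrm{DSPACE}(\log^2N)$~\cite{watrous}. We use two results of Fefferman and Remscrim.

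\begin{fact}[{\cite[Theorem 1]{fr}}]\label{fact:unitary}
For every language in $\BQL$, a deterministic logspace algorithm maps $x$ to a unitary circuit $U_x$ over $\{H,\mathrm{CNOT},T\}$ on $O(\log N)$ qubits with the following property. The first qubit of $U_x|0\cdots0\rangle$ is measured as $1$ with probability at least $2/3$ if $x$ is in the language, and at most $1/3$ otherwise.
\end{fact}

\begin{fact}[{\cite[Theorem 2]{fr}}; see also~\cite{grz}]\label{fact:product}
Let $\kappa$ and $1/\eta$ be polynomial in $N$. Suppose we are given a polynomial-size list of rational square matrices, and every product of consecutive matrices has norm at most $\kappa$. Then a quantum logspace machine can estimate any entry of the full product to within $\eta$, with failure probability at most $2^{-N}$.
\end{fact}

In~\cite{fr} the second fact is stated as a threshold test for the absolute value of an entry. To obtain the form above, use an extra diagonal block to add $\kappa$ to the entry, making it nonnegative. Then scan polynomially many thresholds, amplifying each test by majority vote.

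\section{Main result}

\begin{theorem}[Blank scratchpads]\label{thm:main}
The following hold for families with a blank scratchpad.
\begin{enumerate}
\item For every $s\ge2$ and every resource bound $d$, rounded hybrids of width $O(d)$ decide exactly $\TISP(\poly,d)$. In particular, logarithmic width gives $\LS$ and polynomial width gives $\PT$.
\item Stable hybrids decide exactly $\BQL$. The class is unchanged if they may also use arbitrary bounded linear heads (Definition~\ref{def:bounded}).
\item Stable pure $\GA$ decoders decide exactly $\TC^0$.
\end{enumerate}
In Items 1 and 2, one $\GA$ layer followed by one $\GDN$ layer suffices, with one head each.
\end{theorem}

Item 3 adapts known characterizations~\cite{london,svete} to our definitions and is included for comparison.

\begin{corollary}[Removing a written scratchpad]\label{cor:remove}
Let $d$ and $T$ be resource bounds. If a rounded hybrid of width $O(d)$ decides a language using at most $T(N)$ arbitrary scratch tokens, then a rounded two-layer hybrid of width $O(d+T)$ decides it with a blank scratchpad. If the original family is pure $\GA$, rounded or stable and of any polynomial width, then width $O(T)$ suffices.
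\end{corollary}

Stability limits such hidden computation. By Item 2, a stable hybrid with a blank scratchpad cannot decide a $\PT$-complete language unless $\PT\subseteq\mathrm{DSPACE}(\log^2N)$. It can decide undirected connectivity, and it can decide directed connectivity exactly if $\mathrm{NL}\subseteq\BQL$.

Section~\ref{sec:rounded} proves Item 1 and states its floating-point counterpart. Sections~\ref{sec:zeno} and~\ref{sec:upper} prove the remaining claims.

\section{Rounded hybrids}\label{sec:rounded}

The construction has an attention head that fetches input bits and a DeltaNet row that computes on them. The positional embedding tells both heads what to do.

\subsection{Hard selection}

The following gadget is that of~\cite{steifer}, with explicit codes to ensure uniformity.

\begin{lemma}\label{lem:fetch}
Let $a(t)\le t$ be a logspace-computable position, and let $b_t$ indicate whether the token at position $a(t)$ is $1$. A rounded $\GA$ head of dimension $O(\log N)$ can output $\delta b_t$ exactly. For any $\eta=N^{-O(1)}$, a real-valued head of polylogarithmic dimension can output $b_t$ to within $\eta$.
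\end{lemma}

\begin{proof}
Take an injective code $c:[M]\to\{\pm1\}^n$. Let the embedding supply the query $(c(a(t)),1,\dots,1)$ and the key $(c(t),-1,\dots,-1)$, both of length $2n$. RMS normalization fixes these vectors. Position $j$ receives score $-2\Delta/\sqrt{2n}$, where $\Delta$ is the Hamming distance between $c(j)$ and $c(a(t))$.

For the rounded head, use a Reed--Solomon code of rate $1/2$ written in binary. It has length $n=O(\log M)$ and distance $\Omega(n/\log n)$, and it is computable in space $O(\log M)$. Taking $n$ above a constant that depends on $s$ makes the distance at least $B_s\sqrt n$. Every mismatch then has rounded exponential $[e^{-B_s}]=0$, and the match has rounded exponential $1$. Give the token $1$ value $\delta$, give other tokens value $0$, and set the output gate to $1$.

For the real-valued head, repeat each of the $\ell=O(\log M)$ address bits $\rho$ times. Mismatches have total weight at most $M\exp(-\sqrt{2\rho/\ell})$, which is at most $\eta$ for some $\rho=O(\log^3N)$. Use values $2$ and $0$, and output gate $\sigma(0)=1/2$.
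\end{proof}

\subsection{Gated DeltaNet logic cell}

A \emph{NOR program} is a fixed list of instructions on Boolean registers, all initially zero. An instruction either loads an input bit $x_i$ into a register, or sets $c\leftarrow\mathrm{NOR}(a,b)$ for three distinct registers. One register holds the result. We reserve another that is never written, so negation and copying are available.

\begin{lemma}\label{lem:program}
Every language in $\TISP(\poly,d)$ has logspace-uniform NOR programs of polynomial length with $O(d)$ registers.
\end{lemma}

\begin{proof}
This is the usual simulation of a machine by a circuit. Store the control state, the input-head position in binary, and the work tape with its head marker. To find the scanned input bit, load each $x_i$ in turn, compare the stored position with the constant $i$, and accumulate the result. End markers are detected by the same comparison. A circuit with $O(d)$ gates then computes the next configuration, leaving halting configurations unchanged. Evaluate it with one register per gate, copy the result back, and repeat for the running time of the machine. Printing this program requires only $O(\log N)$-bit counters.
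\end{proof}

A delta update changes every coordinate that it reads. We therefore read the sources with small key entries, so that their changes round to zero, and write the target with a large one.

\begin{lemma}\label{lem:nor}
For every $s\ge2$, a rounded $\GDN$ row of dimension $n+5$ runs any NOR program with $n$ registers. It uses $n$ initial tokens and at most three tokens per instruction. The only parameter that depends on the input is the value $v=(2+x_i)\delta$ of a load.
\end{lemma}

\begin{proof}
Set $\alpha=1$ and write $z=\delta y$ and $v=\delta w$. Let $\rd{\cdot}$ round to the nearest integer, with ties toward zero. No integer below exceeds $12$ in absolute value, while $B_s/\delta\ge15$, so nothing overflows. Equation~\eqref{eq:round} becomes
\[
y_j\leftarrow y_j-\rd{\rd{\beta g}k_j}+\rd{\rd{\beta w}k_j},
\qquad g=\sum_j\rd{k_jy_j}.
\]
Store the bit $0$ as $2$ and the bit $1$ as $3$. Keep five spare coordinates at $0$.

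The update with $k=e_c$ and $\beta=1$ sets $y_c=w$ and changes nothing else. It handles initialization and loads. For $c\leftarrow\mathrm{NOR}(a,b)$, use three updates.
\begin{enumerate}
\item Set $y_c=0$.
\item Take $\beta=1$ and $w=0$. Let $k$ equal $3/4$ at $c$ and $1/4$ at $a$, $b$ and the five spare coordinates. Then $\|k\|^2=9/16+7/16=1$. Since $\rd{2/4}=0$ and $\rd{3/4}=1$, the number $g\in\{0,1,2\}$ is the sum of the two source bits. As $\rd{g/4}=0$, the sources and spare coordinates do not change. The target becomes $-\rd{3g/4}$, which is $0$ if $g=0$ and $-1$ otherwise.
\item Take $k=e_c$, $\beta=1/4$ and $w=12$. Now $g\in\{0,-1\}$, so $\rd{\beta g}=0$, and the update adds $3$ to $y_c$.
\end{enumerate}
The target ends at $3$ if both source bits are zero, and at $2$ otherwise.
\end{proof}

\subsection{Assembling the decoder}

\begin{theorem}\label{thm:rlower}
Every language in $\TISP(\poly,d)$ is decided with a blank scratchpad by a rounded two-layer hybrid of width $O(d)$.
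\end{theorem}

\begin{proof}
Apply Lemmas~\ref{lem:program} and~\ref{lem:nor}. Append the first two updates of one more NOR instruction, whose sources are the result register and the zero register. Its target $c$ ends at $-\delta$ on positive instances and at $0$ on negative ones. Assign the updates to positions $N+1,\dots,M$.

At each of these positions the embedding supplies the key, the argument of the gate $\beta$, and the constant part of $v$, in separate coordinates. At prompt positions it sets $\beta=0$, which leaves the state at zero. The first layer applies Lemma~\ref{lem:fetch} and adds its output to the coordinate holding $v$. We take $a(t)=i$ if position $t$ loads $x_i$, and $a(t)=t$ otherwise. A blank position that attends to itself receives zero. The second layer therefore performs exactly the prescribed updates. Both MLPs are zero.

Let $q_t=0$ for $t<M$ and $q_M=-e_c$, and set the output gate to $1$. The first coordinate $o_t$ of the head output is zero, except that $o_M=[\sqrt m]\ge1$ on positive instances. Give $\YES$ the logit $o_t$ and $\NO$ the logit $1/2$. Give $\BLANK$ the logit $1$ for $t<M$ and $0$ for $t=M$. All other logits are zero. The decoder emits $M-N$ blanks and then the answer. Its width is $O(d+\log N)=O(d)$.
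\end{proof}

\begin{lemma}\label{lem:rupper}
If all $\GDN$ heads of a rounded family have dimension $O(d)$, then its next token is computable from the context in polynomial time and space $O(d+\log N)$.
\end{lemma}

\begin{proof}
Suppose the entries of a layer's input are available on request. An entry of an affine map, a normalization or an attention output needs only counters and accumulators of $O(\log N)$ bits. Quotients involving square roots can be rounded by comparing squares. The rounded exponential and logistic functions are finite tables. An entry of $S_tq_t$ is obtained by running one row of the recurrence, which takes $O(d)$ further bits. Answer each request by recomputing the entry from the preceding operation. The recursion has constant depth, so the time is polynomial and the space bounds add.
\end{proof}

\subsection{Floating-point arithmetic}

Lemma~\ref{lem:nor} uses a particular format and tie rule. Neither is essential to the mechanism. Consider binary floating point with $p$-bit significands and rounding to nearest. Assume that the exponent range prevents overflow and underflow; the standard ranges suffice for single and double precision. A \emph{floating-point row} receives $\beta\in[0,1]$, a unit key $k$ and a value $v$ in this format. With $\alpha=1$, it evaluates~\eqref{eq:gdn} as
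\[
e\leftarrow v-\langle z,k\rangle,\qquad z_j\leftarrow z_j+\beta ek_j .
\]
The sum may be taken in any order, with or without fused multiply-add.

\begin{theorem}\label{thm:float}
Let $1\le w\le p-11$. A floating-point row of dimension $O(1+n/w)$ runs any NOR program with $n$ registers and $\ell$ instructions in $O(n+\ell w2^w)$ tokens. The parameters of each token depend on at most one input bit.
\end{theorem}

The proof is in Appendix A. Taking $w=1$ gives a constant number of tokens per instruction in single precision, where $p=24$. Taking $w=n=O(\log N)$ shows that a row of constant dimension and logarithmic precision runs every logspace computation in polynomially many tokens.

\section{Stable hybrids simulate quantum logspace}\label{sec:zeno}

An \emph{orthogonal program} of dimension $D$ and length $\ell$ is a list of triples $(i_j,O_j^0,O_j^1)$, where $i_j\in[N]$ and $O_j^0,O_j^1$ are orthogonal $D\times D$ matrices. Its value is
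\[
f(x)=e_1^\top O_\ell^{x_{i_\ell}}\cdots O_1^{x_{i_1}}e_1 .
\]
It decides a language if $f(x)\ge1/3$ on positive instances and $f(x)\le-1/3$ on negative ones. A family of programs is \emph{uniform} if $D$ and $\ell$ are polynomial and the triples can be printed in logspace to any inverse-polynomial accuracy.

\begin{lemma}\label{lem:orth}
Every language in $\BQL$ is decided by uniform orthogonal programs.
\end{lemma}

Appendix B derives this from Fact~\ref{fact:unitary}.

\subsection{Rotations from projections}

With $\alpha=\beta=1$ and $v=0$, a token projects the row onto the hyperplane orthogonal to its key. A product of such projections can approximate a rotation if the keys turn slowly.

\begin{lemma}\label{lem:zeno}
Let $O$ be an orthogonal $D\times D$ matrix and let $n\ge2$. There are $Dn$ unit keys in $\mathbb R^{2D}$ whose projections, applied in order, send $(y,0)$ to $(0,\lambda Oy)$ for every $y\in\mathbb R^D$. Here $\lambda=\cos^n(\pi/2n)\ge1-2/n$.
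\end{lemma}

\begin{proof}
Put $\theta=\pi/2n$. For orthonormal vectors $a,b$, define
\[
w_j=a\cos j\theta+b\sin j\theta,\qquad k_j=-a\sin j\theta+b\cos j\theta .
\]
The projection with key $k_j$ sends $w_{j-1}$ to $w_j\cos\theta$ and fixes every vector orthogonal to $a$ and $b$. Thus the keys $k_1,\dots,k_n$ send $a$ to $\lambda b$.

Let $o_1,\dots,o_D$ be the rows of $O$. Apply this procedure for $r=1,\dots,D$ with $a=(o_r,0)$ and $b=(0,e_r)$. These $D$ planes are mutually orthogonal. Hence $(y,0)=\sum_r\langle o_r,y\rangle(o_r,0)$ is sent to $\lambda\sum_r\langle o_r,y\rangle(0,e_r)=(0,\lambda Oy)$. Finally, $\lambda\ge(1-\theta^2/2)^n\ge1-\pi^2/(8n)$.
\end{proof}

The logistic function never equals $1$, and these keys are irrational, so we need a perturbation bound. Consider a general recurrence $S_t=S_{t-1}A_t+B_t$ with output $u_t=S_tq_t$, for $t\le M$. Writing $B_0=S_0$, we have
\begin{equation}\label{eq:unroll}
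u_t=\sum_{i=0}^tB_iA_{i+1}\cdots A_tq_t .
\end{equation}

\begin{lemma}\label{lem:perturb}
Suppose that all $B_t$, all $q_t$, and all products of consecutive $A_t$ have norm at most $\kappa\ge1$. Change each $A_t$, $B_t$ and $q_t$ by at most $\eta\le1/(2M\kappa)$ in norm. Then the new products have norm at most $2\kappa$, and each $u_t$ changes by $O(M^2\kappa^4\eta)$.
\end{lemma}

\begin{proof}
Mark the new matrices with primes. Then
\[
A_i'\cdots A_j'-A_i\cdots A_j=\sum_{r=i}^jA_i'\cdots A_{r-1}'(A_r'-A_r)A_{r+1}\cdots A_j .
\]
By induction on the number of factors, the right side has norm at most $2M\kappa^2\eta\le\kappa$, so the new product has norm at most $2\kappa$. Each of the at most $M+1$ terms in~\eqref{eq:unroll} therefore changes by $O(M\kappa^4\eta)$.
\end{proof}

\subsection{Assembling the decoder}

\begin{theorem}\label{thm:slower}
A language with uniform orthogonal programs of dimension $D$ and length $\ell$ is decided by a stable two-layer hybrid that emits $4D\ell^2+1$ blanks. Its $\GDN$ head has dimension $2D$.
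\end{theorem}

\begin{proof}
We first describe ideal parameters. Let $\alpha=1$ everywhere and $\beta=0$ on the prompt. At the first blank, take $\beta=v=1$ and $k=(e_1,0)$, which sets the row to $(e_1,0)$. Then apply Lemma~\ref{lem:zeno} with $n=4\ell$ to each matrix of the program, exchanging the roles of the two halves after each matrix. Let $q_t=0$ for $t<M$, and let $q_M$ select the first coordinate of the half written last. The first coordinate of $S_Mq_M$ is then $\lambda^\ell f(x)$. Since $\lambda^\ell\ge1-2\ell/n=1/2$, it has the correct sign and absolute value at least $1/6$.

Each key has the form $k_t^0+b\,(k_t^1-k_t^0)$, where $b$ is one input bit and the unit vectors $k_t^0,k_t^1$ depend only on $t$. The embedding supplies $k_t^0$ and $k_t^1-k_t^0$, and Lemma~\ref{lem:fetch} supplies $b$. The first MLP forms the product coordinate by coordinate, using
\[
bw=\mathrm{ReLU}(w-2+2b)-\mathrm{ReLU}(-w-2+2b)
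\qquad(b\in\{0,1\},\ |w|\le2).
\]

Now truncate the embedding to $O(\log N)$ bits, use arguments $\pm\Theta(\log N)$ for the gates, and fetch $b$ to inverse-polynomial accuracy. The MLP and $\nrm$ are Lipschitz, so all parameters can be brought within any desired $N^{-O(1)}$ of their ideal values. The ideal transitions are contractions. By Lemma~\ref{lem:perturb} with $\kappa=1$, we can make the error in $S_Mq_M$ at most $1/12$. All its coordinates except the first remain exactly zero.

Take $\varepsilon=1/16$ and output gate $1/2$, and let the output projection multiply by $2$. The resulting coordinate $o_t$ is zero for $t<M$ and equals $\pm\sqrt{2D}$, with the correct sign, for $t=M$. Give $\YES$ the logit $o_t$ and $\NO$ the logit $-o_t$. Define the other logits as in Theorem~\ref{thm:rlower}. The margin is at least $1$ at every step.
\end{proof}

\section{Quantum logspace simulates stable hybrids}\label{sec:upper}

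Consider a family of maps between real arrays of size $N^{O(1)}$. Call it \emph{tame} if, on inputs with polynomially bounded entries, its outputs and its Lipschitz constant are polynomially bounded. Call a tame map \emph{classical} if a deterministic logspace machine can approximate each output entry to any inverse-polynomial accuracy, given input entries of $O(\log N)$ bits.

The affine maps of a decoder, ReLU, $\sigma$, entrywise products, the two normalizations and softmax averaging are all classical. Indeed, $\nrm$ is $1/\varepsilon$-Lipschitz and softmax is $1$-Lipschitz. After subtracting the largest score in each softmax, every operation reduces to sums, maxima and elementary functions of $O(\log N)$-bit numbers, with denominators at least $N^{-O(1)}$.

\begin{definition}\label{def:bounded}
A \emph{bounded linear head} computes $S_t=S_{t-1}A(h_t)+B(h_t)$ and $u_t=S_tq(h_t)$, and outputs a classical function of $(h_t,u_t)$. The maps $A,B,q$ are classical. Moreover, for some polynomial $\kappa$, we have $\|A(h_1)\cdots A(h_j)\|\le\kappa(N)$ for all $j\le M$ and all $h_1,\dots,h_j$.
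\end{definition}

Gated DeltaNet is such a head with $\kappa=1$. So are its variant with $\beta\in[0,2]$~\cite{grazzi} and DeltaProduct~\cite{siems}.

\begin{theorem}\label{thm:supper}
If a stable family of $\GA$ heads and bounded linear heads decides a language with a blank scratchpad, then the language is in $\BQL$.
\end{theorem}

\begin{proof}
Pad $x$ with blanks to length $M$. By causality, it suffices to approximate all logits on this string to within $1/4$ and return the first predicted token, from position $N$ onward, that is not $\BLANK$.

\emph{Single stages.} Write the forward pass as $F_J\circ\dots\circ F_1$, with $J$ constant. Each stage either is classical or maps the vectors $h_t$ to the vectors $u_t$ of the linear heads in one layer. It also copies any entries needed later. A recurrent stage is tame by~\eqref{eq:unroll} and Lemma~\ref{lem:perturb}.

To estimate an output entry of a recurrent stage, replace $A_t,B_t,q_t$ by deterministic logspace approximations. By Lemma~\ref{lem:perturb}, the error can be made any desired $N^{-O(1)}$, and the products remain polynomially bounded. By~\eqref{eq:unroll}, the entry is a sum of polynomially many entries of these products, with polynomially bounded coefficients. Fact~\ref{fact:product} therefore estimates it to any inverse-polynomial accuracy, with failure probability $N^{O(1)}2^{-N}$.

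\emph{Consistent rounding.} We cannot store the intermediate arrays, and two estimates of the same entry may differ. A random shift of the rounding grid~\cite{sz} makes them agree. All exact intermediate values are polynomially bounded. Let $\Lambda\ge1$ be a polynomial Lipschitz constant for all stages, in the maximum norm, on arrays within distance $1$ of these values. Let $E$ bound the number of entries in an array. Choose powers of two $\Delta$ and $R$, with $1/\Delta$ and $R$ polynomial, such that
\[
J\Lambda^J\Delta\le1/4,\qquad R\ge30JE .
\]
Draw $\theta_1,\dots,\theta_J$ independently and uniformly from $\{0,\Delta/R,\dots,(R-1)\Delta/R\}$. Let $a_0$ be the embedded input, and define entrywise
\[
a_j=\Delta\left\lfloor\frac{F_j(a_{j-1})+\theta_j}{\Delta}\right\rfloor .
\]
Each rounding changes an entry by at most $\Delta$. By induction, $a_j$ is within $j\Lambda^j\Delta$ of the exact array. In particular, $a_J$ approximates the logits to within $1/4$.

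Call the shifts \emph{good} if no entry of any $F_j(a_{j-1})+\theta_j$ is within $\Delta/R$ of a multiple of $\Delta$. The array $F_j(a_{j-1})$ is independent of $\theta_j$, and each entry excludes at most three values of $\theta_j$. The shifts are therefore good with probability at least $1-3JE/R\ge9/10$. For good shifts, any estimate of an entry of $F_j(a_{j-1})$ with error below $\Delta/R$ determines the corresponding entry of $a_j$ exactly.

\emph{The machine.} Sample and store the shifts, using $O(\log N)$ bits. To compute an entry of $a_j$, run the estimator for $F_j$, then shift and round. Whenever the estimator reads a bit of $a_{j-1}$, compute that bit recursively. These reads are classical, so the caller's qubits remain idle during the call. Each of the $J$ levels uses its own $O(\log N)$ bits and qubits. There are polynomially many calls in total. The probability of error is thus at most $1/10+N^{O(1)}2^{-N}$, which is below $1/3$ for large $N$.
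\end{proof}

\begin{lemma}\label{lem:ga}
The next token of a stable pure $\GA$ family is computable in $\TC^0$ on every context that arises during decoding. Conversely, every language in $\TC^0$ is decided by such a family without a scratchpad.
\end{lemma}

\begin{proof}
There are no recurrent stages. By the error estimate above, it suffices to evaluate each stage to inverse-polynomial accuracy. Sums and maxima of $O(\log N)$-bit numbers are in $\TC^0$. Every remaining operation has $O(\log N)$ input bits, so it is a polynomial-size table that can be printed in logspace.

Conversely, embed $x_i$ as $x_ie_i$. Uniform attention at position $N$ gives $x/N$, and the output projection recovers $x$. Each further MLP evaluates one layer of threshold gates, since for integers $y$ and $\tau$ the indicator of $y\ge\tau$ equals $\mathrm{ReLU}(y-\tau+1)-\mathrm{ReLU}(y-\tau)$. The output bit and its complement serve as the answer logits.
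\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Item 1 follows from Theorem~\ref{thm:rlower} and Lemma~\ref{lem:rupper}, because a blank scratchpad is described by its length. Item 2 follows from Lemma~\ref{lem:orth} and Theorems~\ref{thm:slower} and~\ref{thm:supper}. For Item 3, apply Lemma~\ref{lem:ga} to all numbers of blanks in parallel and select the first answer.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:remove}]
Store the scratchpad in $O(T)$ bits. Compute each next token by Lemma~\ref{lem:rupper}, or by Lemma~\ref{lem:ga} and $\TC^0\subseteq\LS$. This places the language in $\TISP(\poly,d+T)$, and in $\TISP(\poly,T)$ for a pure $\GA$ family. Now apply Theorem~\ref{thm:rlower}.
\end{proof}

\section*{Appendix}

\subsection*{Appendix A: Proof of Theorem~\ref{thm:float}}

Let $u=2^{1-p}$ be the spacing of floating-point numbers in $[1,2)$. Put $\mu=256$ and $R=2^w\mu$, so that $Ru\le1/4$. We keep each coordinate in the form $z_j=3/2+uy_j$, with an integer $0\le y_j\le R$. A \emph{cell} is a group of six coordinates with a common value $Y$. One cell is kept at zero.

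\paragraph{Assignment.}
Take $k=e_j$, $\beta=1$ and $v=3/2+uy$. The difference $v-z_j$ is exact, both for the initial value $z_j=0$ and for $z_j\in[1,2)$. The update sets $z_j=v$ and changes nothing else. This lets us initialize and clear cells and load input bits.

\paragraph{Conditional addition.}
Let $a,b,c$ be distinct cells, and let $X=\pm Y_a\pm Y_b$ with fixed signs. Fix integers $\tau,\Gamma,\Delta$ with $|\tau|\le R$ and $\mu\le\Gamma\le R/2$. Suppose that either $X\le\tau$ or $X\ge\tau+\Gamma$. We implement
\[
\text{if $X\le\tau$, then $Y_c\leftarrow Y_c+\Delta$}
\]
in $6|\Delta|$ tokens, provided that $Y_c\in[0,2\Gamma]$ before and after this instruction.

Let $\xi$ be the sign of $\Delta$, and let $r$ be one coordinate of $c$. Let $\omega$ have the signs of $X$ on the twelve coordinates of $a$ and $b$, the entry $2\xi$ at $r$, and zeros elsewhere. Set
\[
k=\frac\omega4,\qquad \beta=\frac1{8R},\qquad \theta=6\tau+3\Gamma+2\xi\Gamma,\qquad
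v^*=\frac32\sum_jk_j+\frac{u\theta}4+\frac u\beta ,
\]
and let $v$ be the rounding of $v^*$. Note that $\|k\|^2=(12+4)/16=1$. In exact arithmetic,
\[
v^*-\langle z,k\rangle=\frac u\beta+\frac{ug}4,\qquad
g=\theta-\langle\omega,y\rangle=6(\tau-X)+3\Gamma+2\xi(\Gamma-y_r).
\]
As long as $y_r\in[0,2\Gamma]$, we have $g\ge\Gamma$ if $X\le\tau$, and $g\le-\Gamma$ otherwise. In both cases $|g|\le21R$.

Every multiplication is by zero or a signed power of two, so it is exact. We have $|v^*|<8$ and $\sum_j|k_jz_j|<7$. All partial sums thus stay below $16$ in absolute value, where a rounding costs at most $4u$. There are at most thirteen inexact additions, together with the rounding of $v^*$. In any order of summation, the computed residual is therefore
\[
e=\frac u\beta+\frac{u(g+g')}4,\qquad |g'|\le224<\Gamma .
\]
The amount added to $z_j$, before the final rounding, is
\[
\beta ek_j=u\omega_j\left(\frac14+\frac{g+g'}{128R}\right).
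\]
Since $|g+g'|\le22R$, the expression in parentheses lies strictly between $0$ and $1/2$. It is above $1/4$ if $X\le\tau$ and below $1/4$ otherwise. A source coordinate is displaced by less than $u/2$ and rounds back. The target moves one grid step in direction $\xi$ if $X\le\tau$, and otherwise rounds back. Repeating this update $|\Delta|$ times for each coordinate of $c$ performs the instruction.

\paragraph{Flags.}
A \emph{flag of size $\Gamma$} is a cell with value $0$ or $\Gamma$. To compute the NOR of two flags of size $\mu$, clear the target and use $X=Y_a+Y_b$, $\tau=0$ and $\Gamma=\Delta=\mu$. To make an addition conditional on a flag $a$ of size $\Gamma$, use $X=-Y_a$ and $\tau=-\Gamma$, with the zero cell as second source. Taking $\Delta=2\Gamma$ and a cleared target produces a copy of twice the size. By alternating between two auxiliary cells, we can thus copy a flag of size $\mu$ to one of size $2^h\mu$, for $h<w$, in $O(2^h)$ tokens.

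\paragraph{Stacks.}
A cell stores a stack of bits $b_0,\dots,b_{h-1}$ as $Y=\mu\sum_{j<h}b_j2^j$, where $h\le w$. The height $h$ will depend only on the position in the program.

To push a flag at height $h<w$, enlarge it to size $\Gamma=2^h\mu$ and conditionally add $\Gamma$. To pop from height $h+1$, observe that $Y\ge2^h\mu$ if the top bit is $1$, and $Y\le2^h\mu-\mu$ otherwise. Hence $X=-Y$, $\tau=-2^h\mu$ and $\Gamma=\Delta=\mu$ copy the top bit to a cleared flag. Enlarge this flag to size $\Gamma=2^h\mu$ and conditionally subtract $\Gamma$ from the stack. In every case the target stays in the required interval $[0,2\Gamma]$.

Store the $n$ registers in $\lceil n/w\rceil$ stacks. To read or replace a register, move the bits above it to a spare stack and afterwards move them back. An instruction takes $O(w)$ pushes and pops, each costing $O(2^w)$ tokens, and a constant number of auxiliary cells. \qed

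\subsection*{Appendix B: Proof of Lemma~\ref{lem:orth}}

A gate of $U_x$ may depend on all of $x$, whereas a matrix in an orthogonal program depends on one bit. We bridge this gap with the tree traversal of Lange, McKenzie and Tapp~\cite{lmt}.

\paragraph{Logspace predicates by permutations.}
Consider a deterministic logspace machine that halts on every input and has a unique accepting configuration, distinct from the initial one. Halting configurations have no successor. For each configuration $c$ and bit $b$, introduce a \emph{potential edge} from $c$ to its successor when the scanned input bit is $b$, if this successor exists within the space bound. The edge is \emph{present} if that bit of $x$ equals $b$. A configuration at an end marker is treated as reading $x_1$ and ignoring it.

Split every potential edge into two half-edges, one attached to each endpoint, and let $\mathcal H$ be the set of half-edges. Let $\rho$ cyclically permute the half-edges attached to each configuration. Let $\nu_x$ exchange the two halves of every present edge and fix all other half-edges. Then $\rho$ is independent of $x$, and $\nu_x$ is a product of disjoint transpositions, each controlled by one input bit.

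The present edges form a graph of out-degree at most one. The weak component of the initial configuration contains a halting configuration. It therefore has fewer edges than vertices, so it is a tree with exactly one halting configuration. Multiplying a permutation by a transposition of elements from different cycles merges those cycles. Adding the tree edges one at a time shows that $\rho\nu_x$ has a single cycle on all half-edges attached to this component.

Let $W=\mathcal H\times\mathbb Z_{|\mathcal H|+1}$. Start at $w_0=(h_0,0)$, where $h_0$ is attached to the initial configuration. Repeat the following $|\mathcal H|$ times: apply $\rho\nu_x$ to the half-edge, and increment the counter if the new half-edge is attached to the accepting configuration. The final counter is nonzero exactly when the machine accepts. The resulting permutation $\pi_x$ of $W$ is a product of polynomially many permutations, each controlled by at most one input bit, and these can be listed in logspace.

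\paragraph{Controlled gates.}
Pad the circuits of Fact~\ref{fact:unitary} to a common number of qubits. View their state space as a real inner-product space $\mathcal V$ of polynomial dimension, so that all gates are orthogonal. Fix an index $j$ and a gate $G$, including the qubits on which it acts. The statement ``the $j$-th gate of $U_x$ is $G$'' is a logspace predicate. After padding and relabeling, all these predicates use the same $W$ and $w_0$.

On $\mathbb R^W\otimes\mathcal V$, apply $\pi_x$, then apply $G$ on the blocks with a nonzero counter, and then apply $\pi_x^{-1}$. This sends $e_{w_0}\otimes\psi$ to $e_{w_0}\otimes G\psi$ if the predicate holds, and fixes it otherwise. Doing so for every $G$ and for $j=1,2,\dots$ gives a program that sends $e_{w_0}\otimes\psi$ to $e_{w_0}\otimes U_x\psi$.

Let $Z$ be the diagonal matrix equal to $+1$ where the first qubit is $1$, and to $-1$ elsewhere. Run the program, apply $Z$, and run the inverse program. With $e_1=e_{w_0}\otimes|0\cdots0\rangle$, the value is
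\[
f(x)=\langle0\cdots0|U_x^\dagger ZU_x|0\cdots0\rangle=2\Pr[U_x\text{ accepts}]-1 .
\]
This is at least $1/3$ on positive instances and at most $-1/3$ on negative ones. All matrix entries belong to $\{0,\pm1,\pm1/\sqrt2\}$ and can be identified in logspace. \qed

\end{document}
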